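\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathrm{B}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\Hc}{\mathrm{H}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{On the Roots of Arikan Transformations of Symmetric Binary-Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The synthetic channels of a polar code arise by iterating two Arikan transformations, one acting at check nodes and the other at variable nodes. On binary erasure channels both can be inverted to any depth. We ask which other symmetric channels have such roots. Among channels with finitely many outputs, no other has variable-node roots of all orders. We prove that the binary-input Gaussian channel, whose divisibility at variable nodes is classical, is also infinitely divisible at check nodes: for every $m$, it is exactly equivalent to the check-node combination of $m$ independent copies of one symmetric channel. It is also the check-node combination of any Gaussian channel of higher signal-to-noise ratio with a suitable symmetric channel. We then show that a Gaussian channel is the synthetic channel of index $\alpha$ of some symmetric channel if and only if $\alpha$ has the form $0^l1^k$. Finally, we construct non-erasure channels with countably many outputs which, for every $\alpha$, are the synthetic channel of index $\alpha$ of some symmetric discrete channel.
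\end{abstract}

\noindent{\small{\bf Keywords:} Polar code; Arikan transformation; random switching channel; Gaussian channel; infinite divisibility}

\section{Introduction}

Arikan's polar codes \cite{Arikan} reach the symmetric capacity of every binary-input discrete memoryless channel (BIDMC) by iterating two operations on pairs of independent channels. The first, $A_0$, describes what the two outputs reveal about the sum of the inputs. The second, $A_1$, describes what they reveal about a common input. Belief propagation performs the same operations at check nodes and variable nodes, respectively \cite{RU}. Each binary word $\alpha$ prescribes an order in which to apply them, and so turns an underlying channel $W$ into a synthetic channel $A_\alpha(W)$.

Jiao, Cheng, Tang and Xu \cite{JCTX} treat these Arikan transformations as algebraic operations on random switching channels of binary symmetric channels (BSCs). They study the $m$-fold powers $\Delta_m(W)$ and $\nabla_m(W)$ of a symmetric channel under $A_0$ and $A_1$, and derive index laws and binomial expansions for them. For a binary erasure channel (BEC), their formulas still define a channel when $m$ is replaced by $1/m$. Hence a BEC has roots of all orders under both operations, and it occurs as a synthetic channel of every index. It is natural to ask whether only erasure channels behave in this way.

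Most of the literature follows the transformations forwards, by density evolution \cite{MT}, quantization \cite{TV}, Blackwell measures \cite{GR} or complex transforms \cite{XWB}. The Gaussian approximation \cite{CRU}, \cite{Trifonov} uses the fact that Gaussian channels are closed under $A_1$, and it is inexact at $A_0$. Roots under $A_1$ alone belong to the theory of infinitely divisible experiments \cite{JMS}, in which the Gaussian channel is a basic example (see also \cite{Li}). We know of no earlier study of roots under $A_0$, or under both operations together.

The closest results come from probability theory. The operation $A_0$ adds the variables $-\ln\tanh(|\ell|/2)$, where $\ell$ is the log-likelihood ratio. For a Gaussian channel of high signal-to-noise ratio (SNR), this variable is roughly lognormal. Thorin \cite{Thorin} proved that the lognormal law is infinitely divisible, and Bondesson \cite{Bon79}, \cite{Bon92} extended this to limits of densities proportional to $y^{b-1}\prod_j(1+c_jy)^{-\gamma_j}$. The exact density in our problem has singularities at the nonzero multiples of $i\pi$, so it lies outside that class. We do borrow from Bondesson the idea of reaching a Gaussian factor through products of powers of linear functions.

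In this paper we show that, at every SNR, the Gaussian channel has roots of all orders under $A_0$. We also show that it is an $A_0$-factor of every noisier Gaussian channel. Thus the Gaussian channels, like the BECs, are totally ordered by divisibility under each of the two operations. Unlike the BECs, they are synthetic channels of symmetric channels only at the indices $0^l1^k$. Occurring at every index characterizes the BECs among symmetric channels with finitely many outputs. We show that this characterization fails for countably many outputs.

Section~\ref{s2} fixes the notation and settles the case of finite output alphabets. Section~\ref{s3} proves a factorization theorem for a class of channels containing the Gaussian ones, and determines the indices at which a Gaussian channel occurs. Section~\ref{s4} constructs non-erasure BIDMCs that occur at every index. Section~\ref{s5} concludes the paper.

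\section{Symmetric Binary-Input Channels}\label{s2}

We write $\ol{x}=1-x$ and $[n]=\{0,\dots,n-1\}$. All channels are binary-input, memoryless and symmetric, with arbitrary output alphabets. The facts recalled in the first subsection can be found in \cite[Chapter 4]{RU} and, for BIDMCs, in \cite{JCTX}.

\subsection{Random Switching and Arikan Transformations}

Let $\B(\varepsilon)$ be the BSC with crossover probability $\varepsilon$. A symmetric channel $W$ is equivalent to a \emph{random switching channel} (RSC) of BSCs: a number $\varepsilon\in[0,1/2]$ is drawn at random and revealed to the receiver, and the input is sent over $\B(\varepsilon)$. Two channels are \emph{equivalent}, written $W\cong W'$, exactly when the laws of $\varepsilon$ agree. We identify $W$ with this law, so that an RSC $pW+\ol pW'$ is a convex combination of measures. The channel is equivalent to a BIDMC if and only if the law is purely atomic. The BEC with erasure probability $q$ is $\mathrm E(q)\cong\ol q\,\B(0)+q\,\B(1/2)$.

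Let $D_W=1-2\varepsilon\in[0,1]$, and let $\ell_W$ be the log-likelihood ratio when $0$ is sent. Given $D_W=d$, we have $\ell_W=\pm\ln\frac{1+d}{1-d}$ with probabilities $(1\pm d)/2$. For independent channels $W$ and $W'$, the Arikan transformations are determined by the equalities in law
\begin{equation}\label{rules}
D_{A_0(W,W')}=D_WD_{W'},\qquad \ell_{A_1(W,W')}=\ell_W+\ell_{W'}.
\end{equation}
Equivalently, given $D_W=d$ and $D_{W'}=d'$,
\begin{equation}\label{plus}
D_{A_1(W,W')}=\frac{|d\pm d'|}{1\pm dd'}\quad\text{with probability}\quad\frac{1\pm dd'}{2}.
\end{equation}

Both operations extend bilinearly to finite signed measures. They are commutative and associative, preserve nonnegativity, and multiply total masses. The channel $\B(0)$ is the unit of $A_0$ and is absorbing for $A_1$. The channel $\B(1/2)$ is the unit of $A_1$ and is absorbing for $A_0$.

Following \cite{JCTX}, we write $\Delta_m(W)$ and $\nabla_m(W)$ for the $m$-th powers of $W$ under $A_0$ and $A_1$, with $\Delta_0(W)=\B(0)$ and $\nabla_0(W)=\B(1/2)$. We put $A_a(W)=A_a(W,W)$ and $A_{\alpha a}(W)=A_a(A_\alpha(W))$ for $a\in\{0,1\}$ and a binary word $\alpha$. In particular,
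\begin{equation}\label{word}
A_{0^l1^k}(W)\cong\nabla_{2^k}(\Delta_{2^l}(W)).
\end{equation}

For $t>0$, the \emph{Gaussian channel} $\G(t)$ maps $x\in\{0,1\}$ to $(-1)^x$ plus a centered normal noise of variance $1/t$. The variable $\ell_{\G(t)}/2$ is normal with mean $t$ and variance $t$. Hence
\begin{equation}\label{gplus}
A_1(\G(t),\G(t'))\cong\G(t+t').
\end{equation}

\subsection{Roots of Arikan Transformations}

We call $W$ a \emph{$\Delta_m$-root} of $V$ if $\Delta_m(W)\cong V$. We call $V$ \emph{$\Delta$-divisible} if it has a $\Delta_m$-root for every $m\geq1$. The terms \emph{$\nabla_m$-root} and \emph{$\nabla$-divisible} are defined in the same way. We say that $V$ \emph{occurs at the index $\alpha$} if $V\cong A_\alpha(W)$ for some symmetric channel $W$, which may depend on $\alpha$.

Since $\Delta_m(\mathrm E(q))\cong\mathrm E(1-\ol q^{\,m})$ and $\nabla_m(\mathrm E(q))\cong\mathrm E(q^m)$, a BEC is divisible in both senses and occurs at every index. For finite output alphabets the converse is elementary.

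\begin{theorem}\label{finite}
Let $V$ be a symmetric channel with $n<\infty$ outputs that is not equivalent to a BEC. If $V$ has a $\nabla_m$-root, then $m<n$. In particular, $V$ is not $\nabla$-divisible, and it does not occur at the index $1^k$ when $2^k\geq n$.
\end{theorem}
\begin{proof}
A $\nabla_m$-root $W$ of $V$ is not a BEC. So the support of $\ell_W$ contains two points $\pm\ell$ with $0<\ell<\infty$. By (\ref{rules}), the support of $\ell_V$ contains the $m+1$ points $(m-2j)\ell$, $0\leq j\leq m$.
\end{proof}

To handle $A_0$ we use the transform
\[
M_W(s)=\mathbf E\big(D_W^{2s}\big),\qquad s>0.
\]
It determines $W$, since a law on $[0,1]$ is determined by its moments. By (\ref{rules}), $M_{A_0(W,W')}=M_WM_{W'}$. In particular, $\Delta_m$-roots are unique up to equivalence.

A smooth function $\Phi:(0,\infty)\to[0,\infty)$ is a \emph{Bernstein function} if $(-1)^{n-1}\Phi^{(n)}\geq0$ for all $n\geq1$. We need two standard facts \cite[Chapters 1 and 3]{SSV}.
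\begin{enumerate}
\item[(B1)] Nonnegative linear combinations, compositions and finite pointwise limits of Bernstein functions are Bernstein functions. So are their convergent integrals over a parameter with nonnegative weights.
\item[(B2)] If $\Phi$ is a Bernstein function with $\Phi(0+)=0$, then there is a random variable $Y\geq0$ with $\mathbf E(e^{-sY})=e^{-\Phi(s)}$ for all $s>0$.
\end{enumerate}

\begin{lemma}\label{bern}
If $\Phi$ is a Bernstein function with $\Phi(0+)=0$, then there is a $\Delta$-divisible channel $U$ with $M_U=e^{-\Phi}$.
\end{lemma}
\begin{proof}
Apply (B2) to $\Phi/m$, and let $U_m$ be the channel with $D_{U_m}=e^{-Y/2}$. Then $M_{U_m}=e^{-\Phi/m}$, so $\Delta_m(U_m)\cong U_1$ for all $m$. Take $U=U_1$.
\end{proof}

\section{Roots of Gaussian Channels}\label{s3}

For a function $f$ on $(0,1)$ and $s>0$, let
\[
\langle f\rangle_s=\int_0^1u^{s-1}f(u)\,du.
\]
The letter $u$ always denotes the variable of integration in this expression.

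\subsection{A Continued Fraction for Ratios of Moments}

Let $\mathcal F$ be the set of functions
\begin{equation}\label{classF}
f(u)=\ol u^{\,b-1}\prod_{j\in[n]}(1-c_ju)^{-\gamma_j},\qquad b>0,\quad \gamma_j\geq0,\quad 0\leq c_j<1.
\end{equation}

\begin{lemma}\label{key}
For $f\in\mathcal F$ and $0\leq c<1$, the ratio
\[
\Big\langle \frac{uf}{1-cu}\Big\rangle_s\Big/\langle f\rangle_s
\]
is a Bernstein function of $s$.
\end{lemma}
\begin{proof}
Put
\[
X_f(s)=\frac{\langle uf\rangle_s}{\langle \ol uf\rangle_s},\qquad h_c(x)=\frac{x}{1+\ol cx}.
\]
The function $h_c$ is a Bernstein function. On $[0,\infty)$ it satisfies $0\leq h_c\leq1/\ol c$ and $0\leq h_c'\leq1$. The function $g=f/(1-cu)$ belongs to $\mathcal F$, and $f=(\ol u+\ol cu)g$. Hence
\begin{equation}\label{ratio}
\Big\langle \frac{uf}{1-cu}\Big\rangle_s\Big/\langle f\rangle_s
=\frac{\langle ug\rangle_s}{\langle\ol ug\rangle_s+\ol c\,\langle ug\rangle_s}=h_c(X_g(s)).
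\end{equation}
By (B1), it suffices to prove that $X_f$ is a Bernstein function for every $f\in\mathcal F$.

Let $f$ be given by (\ref{classF}). The function $u^s\ol uf(u)$ vanishes at $0$ and at $1$. Integrating its derivative, we get
\[
0=s\langle\ol uf\rangle_s-b\langle uf\rangle_s+\sum_{j\in[n]}\gamma_jc_j\Big\langle\frac{u\ol uf}{1-c_ju}\Big\rangle_s.
\]
Divide by $\langle\ol uf\rangle_s$ and apply (\ref{ratio}) to $\ol uf$. This gives
\begin{equation}\label{cf}
X_f(s)=\frac1b\bigg(s+\sum_{j\in[n]}\gamma_jc_j\,h_{c_j}\big(X_{f_j}(s)\big)\bigg),\qquad f_j=\frac{\ol uf}{1-c_ju}.
\end{equation}
Each $f_j$ has the form (\ref{classF}) with the same numbers $c_0,\dots,c_{n-1}$, while $b$ and $\gamma=\sum_i\gamma_i$ are both increased by $1$.

Define $X_f^{(0)}=0$ for all such $f$. Define $X_f^{(r+1)}$ by the right side of (\ref{cf}) with $X_{f_j}^{(r)}$ in place of $X_{f_j}$. By (B1), every $X_f^{(r)}$ is a Bernstein function. Choose $c_*<1$ with $c_j\leq c_*$ for all $j$. The bounds on $h_c$ and $h_c'$ give, for $r\geq1$,
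\[
\big|X_f-X_f^{(1)}\big|\leq\frac\gamma b\cdot\frac{c_*}{1-c_*},\qquad
\big|X_f-X_f^{(r+1)}\big|\leq\frac{\gamma c_*}{b}\max_j\big|X_{f_j}-X_{f_j}^{(r)}\big|.
\]
By induction,
\[
\big|X_f-X_f^{(r)}\big|\leq\frac{c_*^{\,r}}{1-c_*}\prod_{i\in[r]}\frac{\gamma+i}{b+i}.
\]
The product grows at most polynomially in $r$, so the right side tends to $0$. Thus $X_f$ is a pointwise limit of Bernstein functions.
\end{proof}

The integrals $\langle f\rangle_s$ are Lauricella hypergeometric functions up to a beta factor, and (\ref{cf}) is a contiguity relation for them. Branched continued fractions for ratios of these functions are known \cite{BH}. The point here is that each step of (\ref{cf}) preserves the Bernstein property in the parameter $s$.

\subsection{Factorization of the Channels $\Hc(\kappa)$}

Let $\mathcal K$ be the set of nondecreasing integrable functions $\kappa:[0,1)\to\mathbb R$ with $\sup\kappa>-1$. For any integrable $\kappa$, put
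\[
f_\kappa(u)=\exp\bigg(-\int_0^1\frac{u\,\kappa(c)}{1-cu}\,dc\bigg),\qquad 0<u<1.
\]
Note that $\kappa\leq\kappa'$ implies $f_\kappa\geq f_{\kappa'}$. Since
\[
\int_{c_0}^1\frac{u\,dc}{1-cu}=\ln\frac{1-c_0u}{\ol u},
\]
a constant $\kappa$ gives $f_\kappa=\ol u^{\,\kappa}$. A step function $\kappa\in\mathcal K$ with jumps $\gamma_j$ at finitely many points $c_j$ gives the function (\ref{classF}) with $b=1+\sup\kappa$.

For general $\kappa\in\mathcal K$, the step functions
\[
\kappa^{(n)}=\min\{n,\,2^{-n}\lfloor2^n\kappa\rfloor\}
\]
increase to $\kappa$ and belong to $\mathcal K$ for large $n$. Hence $f_{\kappa^{(n)}}$ decreases to $f_\kappa$, and dominated convergence gives
\begin{equation}\label{approx}
\lim_{n\to\infty}\langle f_{\kappa^{(n)}}\rangle_s=\langle f_\kappa\rangle_s\in(0,\infty),\qquad s>0.
\end{equation}
We may therefore define $\Hc(\kappa)$ as the symmetric channel for which $D^2$ has a density proportional to $u^{-1/2}f_\kappa(u)$. Then
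\[
M_{\Hc(\kappa)}(s)=\langle f_\kappa\rangle_{s+1/2}\big/\langle f_\kappa\rangle_{1/2}.
\]

\begin{theorem}\label{general}
Let $\kappa\in\mathcal K$.
\begin{enumerate}
\item If $\kappa'\in\mathcal K$ and $\kappa\leq\kappa'$ pointwise, then there is a symmetric channel $U$, unique up to equivalence, with $A_0(\Hc(\kappa),U)\cong\Hc(\kappa')$. This channel is $\Delta$-divisible.
\item The channel $\Hc(\kappa)$ is $\Delta$-divisible.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that
\[
\Psi(s)=\ln\langle f_\kappa\rangle_s-\ln\langle f_{\kappa'}\rangle_s
\]
is a Bernstein function. Since $\kappa^{(n)}\leq\kappa'^{(n)}$, by (\ref{approx}) and (B1) we may assume that $\kappa$ and $\kappa'$ are step functions. For $0\leq\lambda\leq1$, let $g_\lambda=f_{\ol\lambda\kappa+\lambda\kappa'}$, which belongs to $\mathcal F$. We have $g_\lambda=f_\kappa e^{-\lambda\psi}$, where
\[
0\leq\psi(u)=\int_0^1\frac{u\,(\kappa'(c)-\kappa(c))}{1-cu}\,dc\leq\sup(\kappa'-\kappa)\cdot\ln(1/\ol u).
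\]
As $\langle\psi f_\kappa\rangle_s<\infty$, we may differentiate $\ln\langle g_\lambda\rangle_s$ with respect to $\lambda$ under the integral sign. We obtain
\[
\Psi(s)=\int_0^1\!\!\int_0^1\big(\kappa'(c)-\kappa(c)\big)\,
\frac{\big\langle ug_\lambda/(1-cu)\big\rangle_s}{\langle g_\lambda\rangle_s}\,dc\,d\lambda.
\]
By Lemma~\ref{key} and (B1), $\Psi$ is a Bernstein function.

It follows that
\begin{equation}\label{quot}
\Phi(s)=\ln\frac{M_{\Hc(\kappa)}(s)}{M_{\Hc(\kappa')}(s)}=\Psi(s+1/2)-\Psi(1/2)
\end{equation}
is a Bernstein function with $\Phi(0+)=0$. Lemma~\ref{bern} supplies a $\Delta$-divisible channel $U$ with $M_{\Hc(\kappa)}M_U=M_{\Hc(\kappa')}$. This equation determines $M_U$, which proves the first assertion.

For the second, let $\kappa_\delta=\min\{\kappa,\delta-1\}\in\mathcal K$ for $\delta>0$. Then
\[
\ol u^{\,\delta-1}\leq f_{\kappa_\delta}(u)\leq\ol u^{\,\min\{\kappa(0),-1\}}.
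\]
As $\delta\to0$, the integral of $u^{-1/2}f_{\kappa_\delta}$ over $(0,1)$ tends to infinity. Its integral over $(0,u_0)$ stays bounded for each $u_0<1$. Hence $D_{\Hc(\kappa_\delta)}\to1$ in probability, and $M_{\Hc(\kappa_\delta)}\to1$ pointwise. Applying (\ref{quot}) to the pair $\kappa_\delta\leq\kappa$, we see that $-\ln M_{\Hc(\kappa)}$ is a limit of Bernstein functions. It vanishes at $0+$ because $D_{\Hc(\kappa)}>0$ almost surely. Lemma~\ref{bern} completes the proof.
\end{proof}

When $\kappa$ and $\kappa'$ are constants, $D^2$ has a beta distribution, and the factorization is the classical product formula for beta variables.

\subsection{Arikan Transformations Equivalent to $\G(t)$}

\begin{lemma}\label{gauss}
For $t>0$, the function
\[
\kappa_t(c)=\frac{\artanh\sqrt c}{2t}-\frac32
\]
belongs to $\mathcal K$, and $\G(t)\cong\Hc(\kappa_t)$.
\end{lemma}
\begin{proof}
The function $\kappa_t$ is increasing, integrable and unbounded, so it belongs to $\mathcal K$. The variable $|\ell_{\G(t)}|/2$ has a density proportional to $e^{-x^2/(2t)}\cosh x$ on $(0,\infty)$. Substitute $u=\tanh^2x$, so that $\cosh x=\ol u^{\,-1/2}$ and $dx=du/(2\ol u\sqrt u)$. Then $D_{\G(t)}^2$ has a density proportional to
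\begin{equation}\label{dens}
u^{-1/2}\,\ol u^{\,-3/2}\exp\big(-(\artanh\sqrt u)^2/(2t)\big).
\end{equation}
It remains to check that
\[
(\artanh\sqrt u)^2=\int_0^1\frac{u\artanh\sqrt c}{1-cu}\,dc.
\]
For $n\geq1$, the coefficient of $u^n$ on the left is
\[
\sum_{i+j=n-1}\frac1{(2i+1)(2j+1)}=\frac1n\sum_{j\in[n]}\frac1{2j+1}.
\]
On the right, the substitution $c=y^2$ and an integration by parts give
\[
\int_0^1c^{n-1}\artanh\sqrt c\,dc=\frac1n\int_0^1\frac{1-y^{2n}}{1-y^2}\,dy,
\]
which is the same number.
\end{proof}

\begin{theorem}\label{main}
Let $t>0$.
\begin{enumerate}
\item The Gaussian channel $\G(t)$ is both $\Delta$-divisible and $\nabla$-divisible.
\item For every $t'>t$ there is a symmetric channel $U_{t,t'}$, unique up to equivalence, with
\[
A_0(\G(t'),U_{t,t'})\cong\G(t).
\]
This channel is $\Delta$-divisible.
\end{enumerate}
\end{theorem}
\begin{proof}
By (\ref{gplus}), $\G(t/m)$ is a $\nabla_m$-root of $\G(t)$. The other assertions follow from Lemma~\ref{gauss} and Theorem~\ref{general}, since $\kappa_{t'}\leq\kappa_t$.
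\end{proof}

Notice that $A_0(W,\B(\varepsilon))$ is equivalent to the cascade of $\B(\varepsilon)$ and $W$. The second assertion therefore has a direct meaning. Draw $\varepsilon$ from the law $U_{t,t'}$, flip the input with probability $\varepsilon$, send the result over $\G(t')$, and tell the receiver $\varepsilon$. The resulting channel is exactly equivalent to $\G(t)$. In this sense, extra Gaussian noise at the output can be replaced by binary noise at the input.

Next we show that the two kinds of roots can be taken in only one order.

\begin{lemma}\label{small}
If neither $W$ nor $W'$ is equivalent to $\B(0)$, then there is $\eta>0$ such that the channel $V=A_0(A_1(W),A_1(W'))$ satisfies
\[
\Pr(D_V\leq x)\geq\eta\,x\ln(1/x),\qquad 0<x\leq1.
\]
\end{lemma}
\begin{proof}
Choose $r\in(0,1)$ with $p=\Pr(D_W\leq r)>0$. Given $x\in(0,1]$, partition $[0,r]$ into $n\leq2/((1-r^2)x)$ intervals of length at most $(1-r^2)x$. By the Cauchy--Schwarz inequality, two independent copies $d,d'$ of $D_W$ fall in a common interval with probability at least $p^2/n$. In that event,
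\[
\frac{|d-d'|}{1-dd'}\leq x,\qquad\frac{1-dd'}2\geq\frac{1-r^2}2.
\]
Thus (\ref{plus}) shows that $D=D_{A_1(W)}$ satisfies $\Pr(D\leq x)\geq\eta_0x$, where $\eta_0=p^2(1-r^2)^2/4$. The same argument gives a constant $\eta_1>0$ for the independent variable $D'=D_{A_1(W')}$. Therefore
\begin{align*}
\Pr(DD'\leq x)&\geq\eta_0\,\mathbf E\big(\min\{1,x/D'\}\big)=\eta_0\int_0^1\Pr(D'\leq x/y)\,dy\\
&\geq\eta_0\eta_1\int_x^1\frac xy\,dy=\eta_0\eta_1\,x\ln(1/x).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{indices}
For $t>0$, the channel $\G(t)$ occurs at the index $\alpha$ if and only if $\alpha=0^l1^k$ for some $l,k\geq0$. In that case the underlying symmetric channel is unique up to equivalence, and it is the $\Delta_{2^l}$-root of $\G(t/2^k)$.
\end{theorem}
\begin{proof}
Suppose that $\nabla_m(V)\cong\G(t)$. Then $\ell_V$ is finite almost surely. Its characteristic function $\chi$ is continuous, with $\chi(0)=1$ and $\chi(\omega)^m=\exp(2it\omega-2t\omega^2)$. Hence $V\cong\G(t/m)$. Together with (\ref{word}), Theorem~\ref{main} and the uniqueness of $\Delta_m$-roots, this proves the assertions for $\alpha=0^l1^k$.

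Every other word has the form $\alpha=\beta10^l1^k$ with $l\geq1$. Suppose that $A_\alpha(W)\cong\G(t)$, and put $V=A_\beta(W)$. By the first paragraph,
\[
\G(t/2^k)\cong\Delta_{2^l}(A_1(V)).
\]
In particular, $V\not\cong\B(0)$. The variable $D_{\G(t/2^k)}$ is a product of at least two independent copies of $D_{A_1(V)}$, each of which is at most $1$. Lemma~\ref{small} then gives
\[
\Pr(D_{\G(t/2^k)}\leq x)\geq\eta\,x\ln(1/x).
\]
But by (\ref{dens}) this probability is $O(x)$ as $x\to0$, a contradiction.
\end{proof}

Thus, among the $2^n$ indices of length $n$, exactly $n+1$ admit a symmetric underlying channel whose synthetic channel at that index is Gaussian. Since $\G(t)\cong A_1(\G(t/2))$, Lemma~\ref{small} also shows that $U_{t,t'}$ is never Gaussian, and neither is the $\Delta_m$-root of $\G(t)$ for $m\geq2$.

\section{Synthetic Channels of Every Index}\label{s4}

Theorems~\ref{finite} and \ref{indices} might suggest that only BECs occur at every index. In this section we construct other such channels. As in \cite[Section 4.2]{JCTX}, we write
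\[
W_{p,q}=p\,\B(0)+q\,\B(1/2)+\ol{p+q}\,W.
\]
We shall use the binomial expansions of $\Delta_m(W_{p,q})$ and $\nabla_m(W_{p,q})$ given there, with the exponent $1/m$ in place of $m$. The resulting series have negative coefficients. The difficulty is to keep their sums nonnegative through arbitrarily many steps of both kinds.

\subsection{A Channel That Dominates Its Arikan Transformations}

We compare all measures with one that dominates its own squares. For a single convolution this is a familiar device (cf.\ \cite{CNW}).

\begin{lemma}\label{tree}
For every symmetric channel $U$ there is a symmetric channel $R$ with
\begin{equation}\label{fix}
R\cong\tfrac12U+\tfrac14A_0(R)+\tfrac14A_1(R).
\end{equation}
If $U$ is a BIDMC, then $R$ can be taken to be a BIDMC.
\end{lemma}
\begin{proof}
Define measures by $R_0=0$ and
\[
R_{n+1}=\tfrac12U+\tfrac14A_0(R_n,R_n)+\tfrac14A_1(R_n,R_n).
\]
They increase with $n$. Their masses satisfy $x_0=0$ and $x_{n+1}=(1+x_n^2)/2$, and so increase to $1$. Hence $R_n$ converges in total variation to a probability measure $R$ satisfying (\ref{fix}). If $U$ is purely atomic, so are all the $R_n$ and their limit.
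\end{proof}

Fix $R$ satisfying (\ref{fix}). For a signed measure $\rho$, let
\[
\|\rho\|=\inf\{C\geq0:-CR\leq\rho\leq CR\}.
\]
By (\ref{fix}), $A_a(R,R)\leq4R$ for $a\in\{0,1\}$. If $W$ is a channel with $W\leq2R$, then induction on $j$ shows that $\Delta_j(W)$ and $\nabla_j(W)$ lie between $0$ and $2\cdot8^{j-1}R$. Hence
\begin{equation}\label{powers}
\|\Delta_j(W)-W\|\leq2\cdot8^{j-1},\qquad\|\nabla_j(W)-W\|\leq2\cdot8^{j-1},\qquad j\geq1.
\end{equation}

\subsection{Roots of the Channels $W_{p,q}$}

For $p,q>0$ with $p+q<1$, let
\[
\Lambda(p,q)=\int_p^{\ol q}\frac{dy}{y\,\ol y}=\ln\bigg(1+\frac{\ol{p+q}}{pq}\bigg).
\]
We call $(p,q,W)$ \emph{admissible} if $p,q>0$, $p+q<1$, and $W$ is a signed measure of total mass $1$ with
\begin{equation}\label{adm}
\|W-R\|+32\,\Lambda(p,q)\leq1.
\end{equation}
In this case $0\leq W\leq2R$. So $W$ and $W_{p,q}$ are channels, and they are BIDMCs if $R$ is.

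\begin{lemma}\label{step}
If $(p,q,W)$ is admissible and $m\geq2$, then $W_{p,q}$ has a $\Delta_m$-root of the form $W'_{p',q'}$ with $(p',q',W')$ admissible. It also has a $\nabla_m$-root of this form.
\end{lemma}
\begin{proof}
Put $\theta=1/m$ and $x=\ol{p+q}/p$. Then $p(1+x)=\ol q$, and (\ref{adm}) gives
\[
0<x\leq e^{\Lambda(p,q)}-1\leq e^{1/32}-1\leq1/31.
\]
The finite signed measures form a commutative Banach algebra under $A_0$ and the total variation norm, with unit $\B(0)$. In this algebra the binomial series
\[
Y=\sum_{j\geq0}\binom\theta jx^j\Delta_j(W)
\]
converges. Its total mass is $(1+x)^\theta$, and its $m$-th power is $\B(0)+xW$. Define
\[
p'=p^\theta,\qquad q'=1-\ol q^{\,\theta},\qquad W'=\frac{Y-\B(0)}{(1+x)^\theta-1}.
\]
Then $p',q'>0$ and $1-p'-q'=p^\theta((1+x)^\theta-1)>0$. The measure $W'$ has total mass $1$, and
\[
W'_{p',q'}=p^\theta Y+q'\,\B(1/2).
\]
Since $\B(1/2)$ is absorbing, the $m$-th power of this measure is $p\,\B(0)+\ol{p+q}\,W$ plus a multiple of $\B(1/2)$. Its total mass is $1$, so it equals $W_{p,q}$.

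It remains to prove (\ref{adm}) for the new triple. We have
\[
W'-W=\frac{1}{(1+x)^\theta-1}\sum_{j\geq2}\binom\theta jx^j\big(\Delta_j(W)-W\big).
\]
For $j\geq2$ we have $|\binom\theta j|\leq\theta\ol\theta/2$. Also $(1+x)^\theta-1\geq\theta\ln(1+x)\geq\theta x/(1+x)$. With (\ref{powers}) and $x\leq1/31$, these give
\begin{equation}\label{drift}
\|W'-W\|\leq\ol\theta\,\frac{8x(1+x)}{1-8x}
\leq\ol\theta\,\frac{8(1+x)^2}{1-8x}\ln(1+x)\leq12\,\ol\theta\ln(1+x).
\end{equation}

On the other hand, the substitution $z=y^\theta$ in the integral defining $\Lambda(p',q')$ gives
\[
\Lambda(p,q)-\Lambda(p',q')=\int_p^{\ol q}\bigg(\frac1{1-y}-\frac\theta{1-y^\theta}\bigg)\frac{dy}y.
\]
The expression in parentheses equals
\[
\frac1m\sum_{i\in[m]}\frac{1-z^i}{1-z^m}\geq\frac1m\sum_{i\in[m]}\frac im=\frac{\ol\theta}2.
\]
Since $\ol q/p=1+x$, we obtain
\begin{equation}\label{drop}
\Lambda(p,q)-\Lambda(p',q')\geq\tfrac12\,\ol\theta\ln(1+x).
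\end{equation}
By (\ref{drift}) and (\ref{drop}),
\[
\|W'-R\|+32\,\Lambda(p',q')\leq\|W-R\|+32\,\Lambda(p,q)\leq1.
\]
Thus $(p',q',W')$ is admissible.

For the $\nabla_m$-root, interchange $A_0$ with $A_1$, $\B(0)$ with $\B(1/2)$, and $p$ with $q$. The same proof applies, because $\Lambda$ is symmetric in $p$ and $q$ and (\ref{powers}) covers both operations.
\end{proof}

\begin{theorem}\label{universal}
Let $U$ be a symmetric channel, and let $R$ be given by Lemma~\ref{tree}. Suppose that $p,q>0$ and
\[
0<1-p-q\leq\frac{pq}{32}.
\]
Then, for every finite composition $T$ of the transformations $\Delta_m$ and $\nabla_m$, $m\geq2$, there is a symmetric channel $W$ with $T(W)\cong R_{p,q}$. In particular, $R_{p,q}$ occurs at every index. If $U$ is a BIDMC, then so are $R_{p,q}$ and $W$. If $U$ is not equivalent to a BEC, then neither is $R_{p,q}$.
\end{theorem}
\begin{proof}
We have $\Lambda(p,q)\leq\ol{p+q}/(pq)\leq1/32$, so $(p,q,R)$ is admissible. Apply Lemma~\ref{step} to the factors of $T$ in turn, beginning with the outermost. This produces $W$ from an admissible triple, so $W$ is a BIDMC when $R$ is. Each $A_\alpha$ is a composition of copies of $\Delta_2$ and $\nabla_2$. The last assertion follows from the inequality of measures $R_{p,q}\geq\frac12\,\ol{p+q}\,U$.
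\end{proof}

For example, $p=q=0.497$ satisfies the hypothesis. So every symmetric BIDMC is a sub-channel, chosen with probability $0.003$, of an RSC that is a BIDMC and occurs at every index. By Theorem~\ref{finite}, this RSC must have infinitely many outputs unless it is equivalent to a BEC.

\section{Conclusions}\label{s5}

We have studied which symmetric channels can be traced backwards through the Arikan transformations. Among channels with finitely many outputs, only the BECs can be traced back along every index. The Gaussian channel has roots of all orders under each transformation, and it is a check-node factor of every noisier Gaussian channel. Nevertheless, it occurs only at the indices $0^l1^k$. Among channels with countably many outputs, there are non-erasure channels that occur at every index.

We have not described all channels that occur at every index. Those constructed here contain both a noiseless and a completely noisy sub-channel, and we do not know whether this is necessary.

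\end{document}
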